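# On the Number of Observations in Stochastic Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Foreword

Norkin, Ermoliev and Ruszczyński proved that their stochastic branch and bound method settles on optimal solutions with probability one. Their theorem does not say how long this takes. We study this question for a fixed branching rule, assuming that the bounds are observed independently, without bias, and with a known bound on the variance.

Let $H$ be the sampling cost of the cheapest partition that separates the optimal solutions from the others. For $n$ binary variables we construct a method which does not know this partition and settles on optimal solutions after $O(nH)$ observations in expectation. The factor $n$ is necessary in the worst case. A unique optimum can be certified, with error probability $\delta$, after $O(H(n+\ln(1/\delta)+\ln\ln H))$ observations in expectation. If the bounds do not decrease under branching, $n$ can be replaced by $\ln^2H$ in both estimates.

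## 1 Introduction

This paper concerns the number of random observations needed to solve a discrete stochastic optimization problem by branch and bound.

Consider first two actions whose expected outcomes differ by $\Delta$ and are observed with variance $\sigma^2$. About $\sigma^2/\Delta^2$ observations tell them apart. In the multi-armed bandit problem there is one such term for each action, which is prohibitive when the actions are all zero-one vectors of length $n$. Branch and bound allows one to observe a lower bound for a whole set of actions, and so to pay one term for the set. The difficulty is to choose the sets. A bound barely above the optimal value is expensive to use. Splitting the set may produce much better bounds, or it may only multiply the work.

The stochastic branch and bound method was introduced in [18]. Its main result, [18, Theorem 3.1], states that almost surely the approximate solutions are optimal from some iteration on, provided that every set remaining in the partition is observed infinitely often. The conclusions of [18] ask for a probabilistic notion of efficiency, and for partitioning and observation rules based on it. The extensions in [19] and [20] also establish asymptotic convergence. Complexity estimates for belief trees are given in [5]. The sample average approach [16] bounds the number of scenarios, but leaves a deterministic discrete problem to be solved.

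The closest quantitative results concern best-arm identification.

- When only single actions are observed, the complexity for Gaussian outcomes was determined in [1] and [21]. For that case these results are sharper than ours.
- The structured model of [11] covers observations of sets. Its general upper bound has one term for each observable quantity, here for each set of the complete tree.
- The methods of [9] and [4] attain the exact constant as $\delta\to0$ in parametric models. They observe every quantity at least once.
- The choice between sampling and expanding a node is studied in [2] for minimax trees with sub-Gaussian observations of the exact node values. The cost is within a factor $O(\text{depth}^2)$ of a recursive reference cost, and this factor also multiplies the confidence term.
- Nearly matching bounds for noisy optimization with a known Lipschitz constant are proved in [22].

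In our setting nothing is known about the slack of the bounds. We compare the method with the best partition for the given problem. The depth enters linearly and is added to $\ln(1/\delta)$, only second moments are used, and the feasible set is not enumerated. Our statistical assumption is stronger than the mere consistency required in [18], under which no rate is possible. Our selection rules also differ from the record set rule of [18].

Several tools are borrowed. These are multiplicative reweighting [3], [8], selection by quantiles [6], separation of search from verification [13], medians of means [17], and bisection with noisy answers [10], [14]. The main new step is to let all rounds of reweighting share one exploration of the tree. Its cost is then added to the cost of the rounds instead of being paid in each of them.

Section 2 introduces the model and the measure of efficiency. Section 3 describes the method and proves the main theorem, using two search procedures constructed in section 4. Section 5 gives lower estimates for arbitrary methods, and section 6 concludes.

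## 2 The model of discrete stochastic optimization

We minimize $F(x)=\mathbf Ef(x,\theta)$ over a finite feasible set $X$ with $|X|\ge2$. The optimal value is $F^*$ and the solution set is $X^*$.

As in [18], a deterministic branching rule generates a tree $T$ of subsets with root $X$. Every set which is not a singleton is split into at least two disjoint nonempty children. A *partition* always means a partition of $X$ into sets of $T$.

Let $\pi(x)$ be the probability of reaching $\{x\}$ from the root by choosing children uniformly at random, and put
$$d=1+\Big\lceil\max_{x\in X}\log_2\frac1{\pi(x)}\Big\rceil .$$
Every point lies in at most $d$ sets of $T$. Moreover, $\pi(x)\ge2^{-d}$ and $|X|\le2^d$. Branching on $n$ binary variables gives $d\le n+1$.

We make two assumptions.

**(A1)** There is an unknown function $L:T\to R$ such that $L(Y)\le\min_{x\in Y}F(x)$, with equality for singletons.

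**(A2)** Every $Y\in T$ can be observed repeatedly. All observations are independent. Those of $Y$ are identically distributed, with mean $L(Y)$ and variance at most $\sigma^2$, where $\sigma>0$ is known.

We call the bounds *monotone* if $Y'\subset Y$ implies $L(Y')\ge L(Y)$. This is assumed only where stated.

For a tolerance $\varepsilon\ge0$ define
$$\Delta_\varepsilon(Y)=\begin{cases}\max(L(Y)-F^*,0)&\text{if }|Y|>1,\\ \max(F(x)-F^*,\varepsilon)&\text{if }Y=\{x\},\end{cases}\qquad c_\varepsilon(Y)=\max\Big(1,\frac{\sigma^2}{\Delta_\varepsilon(Y)^2}\Big).$$
Division by zero gives $+\infty$, except that we put $c_0(\{x\})=1$ for $x\in X^*$. Our measure of difficulty is
$$H_\varepsilon=\min_{\mathcal P}\sum_{Y\in\mathcal P}c_\varepsilon(Y),\qquad H=H_0,\tag{2.1}$$
where the minimum is over all partitions. Note that $2\le H_\varepsilon<\infty$.

**Example 1.** *Interchange of minimization and expectation*

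The bound $L(Y)=\mathbf E\min_{x\in Y}f(x,\theta)$ of [18, section 4.1] satisfies (A1) and is monotone. One observation is the optimal value of one scenario problem. Assumption (A2) holds, for instance, if $f$ takes values in an interval of length $2\sigma$. Monotonicity may be lost when different relaxations are used for different sets.

**Example 2.** *A short certificate*

Let $X=\{0,1\}^n$. Suppose that the $n$ sets which branch off the path to the optimum have $L(Y)\ge F^*+\Delta$, where $0<\Delta\le\sigma$. Then $H\le1+n\sigma^2/\Delta^2$, whereas the partition into singletons costs at least $2^n$.

## 3 Stochastic branch and bound method

### 3.1 Outline of the method

We fix the constants
$$a=1000,\qquad p=a^{-2},\qquad C_0=50a^4,\qquad r(m)=a\sigma/\sqrt m .$$
A mean of $m$ new observations of $Y$ is *accurate* if it differs from $L(Y)$ by less than $r(m)$. By Chebyshev's inequality it is inaccurate with probability at most $p$.

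We often use the following union bound. If each of $N$ successive events has conditional probability at most $q$ given the past, then
$$\mathbf P\{\text{at least }\rho N\text{ of them occur}\}\le(2q^\rho)^N.\tag{3.1}$$

Iteration $k$ of the method has a budget $B=2^k$. It searches for a candidate solution, searches again for sets which rule out the other points, and tests these sets with new observations.

A *search procedure* receives $B$ and a set $Z$, which is $X$ or $X$ with one point removed. It returns a probability distribution $\nu$ on $Z$ and families $\mathcal A_1,\dots,\mathcal A_K$, where $K$ is not random. Each $\mathcal A_t$ consists of disjoint sets of $T$ with positive integer sample sizes $m_t(Y)$, and
$$\sum_{Y\in\mathcal A_t}m_t(Y)\le B .$$
We say that $\mathcal A_t$ *excludes $x$ at level $\varphi$* if $x$ lies in a set $Y\in\mathcal A_t$ with $L(Y)>\varphi+r(m_t(Y))$.

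To state what the procedure must achieve, consider any number $\varphi$, partition $\mathcal P$ and subfamily $\mathcal C\subset\mathcal P$ such that
$$L(Y)>\varphi\ \ (Y\in\mathcal C),\qquad |\mathcal P|+\sum_{Y\in\mathcal C}\frac{\sigma^2}{(L(Y)-\varphi)^2}\le\frac B{C_0}.\tag{3.2}$$
Let $E$ be the set of points of $X$ not covered by $\mathcal C$. The procedure knows none of these objects. We require the following.

**(S1)** If (3.2) holds, $Z=X$ and $\varphi=F^*$, then $\nu(E)\ge1/120$ with probability at least $0.99$.

**(S2)** If (3.2) holds and $Z\cap E=\emptyset$, then with probability at least $0.99$ every $x\in Z$ is excluded at level $\varphi$ by at least $3K/4$ of the families.

**(S3)** Membership in the returned sets always divides $Z$ into at most $e^K/100$ classes.

Section 4 provides two such procedures. The first has $K=a^2d$ and makes at most $3KB$ observations. The second needs monotone bounds, has $K=k+6$, and makes at most $10^4(k+1)^2B$ observations.

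### 3.2 The algorithm

**Initialization.** Choose $\varepsilon\ge0$ and $\delta\in(0,1)$. Put $k=0$.

**Search.** Put $B=2^k$ and run the search procedure on $X$. Draw 600 independent points from $\nu$. If $k>0$, add $x^{k-1}$ to them.

**Comparison.** Estimate $F$ at each of these points by the median of three means of $B$ new observations. Let $x^k$ be a point with the smallest estimate.

**Certification.** Run the search procedure on $X\setminus\{x^k\}$. For each $t=1,\dots,K$ perform
$$\big\lceil K^{-1}\ln(2(k+1)^2/\delta)\big\rceil$$
independent trials. A trial computes a mean $\eta$ of $B$ new observations of $\{x^k\}$ and, for each $Y\in\mathcal A_t$, a mean $\zeta(Y)$ of $m_t(Y)$ new observations. It *rejects* the points of those $Y$ for which
$$\zeta(Y)-\eta+\varepsilon>r(m_t(Y))/2 .$$
If every $x\ne x^k$ is rejected in more than half of all the trials, stop and return $x^k$.

**Continuation.** Increase $k$ by one and return to Search.

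### 3.3 Convergence

Let $\tau$ be the number of observations made before the method stops. If Certification is omitted, the method runs forever. In that case let $k_0$ be the first index such that $x^k\in X^*$ for all $k\ge k_0$, and let $N_0$ be the number of observations in iterations $0,\dots,k_0$. The letter $C$ denotes absolute constants.

**Theorem 3.1** *Assume (A1) and (A2), and use the search procedure of section 4.1.*

(i) *Without Certification, $k_0$ is finite with probability one, and*
$$\mathbf EN_0\le C\,d\,H .$$

(ii) *With Certification, the probability of returning a point with $F(x)>F^*+\varepsilon$ is at most $\delta$. If $\varepsilon>0$, or if $\varepsilon=0$ and the optimum is unique, then*
$$\mathbf E\tau\le C\,H_\varepsilon\Big(d+\ln\frac1\delta+\ln\ln(2H_\varepsilon)\Big).$$

(iii) *If the bounds are monotone and the procedure of section 4.2 is used instead, then (i) and (ii) hold with the estimates*
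$$\mathbf EN_0\le C\,H\ln^2H,\qquad \mathbf E\tau\le C\,H_\varepsilon\Big(\ln^2H_\varepsilon+\ln\frac1\delta\Big).$$

**Proof.** We treat both procedures together, and take $\varepsilon=0$ when Certification is omitted. Let $\mathcal P$ attain the minimum in (2.1), so that $|\mathcal P|\le H_\varepsilon$. Let $k_*$ be the least integer with $2^{k_*}\ge17C_0H_\varepsilon$. Consider iteration $k=k_*+i$, $i\ge0$, conditionally on the past.

Obtain $\mathcal C$ from $\mathcal P$ by removing the singletons with $F(x)\le F^*+\varepsilon/4$. Every $Y\in\mathcal C$ has $L(Y)-F^*\ge\Delta_\varepsilon(Y)/4>0$, so (3.2) holds with $\varphi=F^*$. By (S1) and the inequality $(1-1/120)^{600}<0.01$, with probability at least $0.98$ one of the drawn points has $F(x)\le F^*+\varepsilon/4$.

Put $g=\sigma/\sqrt{H_\varepsilon}$. A mean of $B$ observations has error at least $g/8$ with probability at most $64H_\varepsilon/B$. Hence all medians in Comparison have errors below $g/8$, except with probability at most
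$$601\cdot3\,(64H_\varepsilon/B)^2\le0.01\cdot4^{-i}.\tag{3.3}$$
Outside this event, $F(x^k)$ is within $g/4$ of the best value among the compared points.

If $\varepsilon>0$, then $\mathcal P$ contains an optimal singleton, and so $g\le\varepsilon$. If $\varepsilon=0$, every non-optimal $x$ lies in some $Y\in\mathcal P$ with $F(x)-F^*\ge L(Y)-F^*\ge g$. In both cases
$$\mathbf P\{F(x^k)\le F^*+\varepsilon/2\}\ge0.97.\tag{3.4}$$

Let us now omit Certification, and put $q_i=\mathbf P\{x^{k_*+i}\notin X^*\}$. The previous solution takes part in Comparison. Therefore a non-optimal $x^k$ requires either the exceptional event in (3.3), or that $x^{k-1}$ and all drawn points are non-optimal. Thus
$$q_i\le0.02\,q_{i-1}+0.01\cdot4^{-i},$$
and induction from $q_{-1}\le1$ gives $q_i\le4^{-i-1}$. Consequently $\mathbf P\{k_0>k_*+i\}\le4^{-i}$, and $k_0$ is finite almost surely. Iteration $k$ uses at most $Cd2^k$ observations with the first procedure and $C(k+1)^22^k$ with the second. Multiplying by $\mathbf P\{k_0\ge k\}$ and summing gives both estimates of $\mathbf EN_0$.

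Next consider Certification at an arbitrary iteration $k$. Condition on $x^k$ and on the families, and let $N$ be the total number of trials. Then $N\ge K$ and $e^{-N}\le\delta/(2(k+1)^2)$. Say that a trial *errs at $x$* if $x$ lies in a set $Y$ of its family and
$$|\zeta(Y)-\eta-L(Y)+F(x^k)|\ge r(m_t(Y))/2 .$$
Since $m_t(Y)\le B$, this has probability at most $8p$. By (3.1), for each $x$,
$$\mathbf P\{\text{at least }N/4\text{ trials err at }x\}\le\big(2(8p)^{1/4}\big)^N\le e^{-N}.\tag{3.5}$$

Suppose that $F(x^k)>F^*+\varepsilon$, and fix $x^*\in X^*$. Every $Y\ni x^*$ has $L(Y)-F(x^k)+\varepsilon<0$, so a trial which rejects $x^*$ errs at $x^*$. By (3.5), the total probability of a wrong answer is at most $\sum_k\delta/(2(k+1)^2)\le\delta$.

Finally, suppose that $k\ge k_*$ and $F(x^k)\le F^*+\varepsilon/2$. Put $\varphi=F^*-\varepsilon/2$. If $\varepsilon>0$, take $\mathcal C=\mathcal P$. If $\varepsilon=0$, take $\mathcal P$ without the unique optimal singleton, which is $\{x^k\}$. Then $L(Y)-\varphi\ge\Delta_\varepsilon(Y)/2>0$ on $\mathcal C$, so (3.2) holds and (S2) applies.

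If $\mathcal A_t$ excludes $x$ at level $\varphi$ through $Y$, then $L(Y)-F(x^k)+\varepsilon>r(m_t(Y))$. A trial of this family therefore rejects $x$ unless it errs at $x$. By (3.5) and (S3), with probability at least $0.99$ fewer than $N/4$ trials err at each $x\ne x^k$.

Together with (S2) and (3.4), this shows that every iteration $k\ge k_*$ stops with conditional probability at least $0.95$. Iteration $k_*+i$ is thus reached with probability at most $20^{-i}$. The trials of iteration $k$ use at most $2^{k+1}(K+\ln(2(k+1)^2/\delta))$ observations. Adding the cost of the other steps and summing over $k$ gives both estimates of $\mathbf E\tau$. ∎

## 4 Search procedures

In this section, given (3.2), we write
$$u(Y)=1+\frac{\sigma^2}{(L(Y)-\varphi)^2}\quad(Y\in\mathcal C),\qquad\text{so that}\quad\sum_{Y\in\mathcal C}u(Y)\le\frac B{C_0}.$$

### 4.1 General bounds

The procedure has $K=a^2d$ rounds. It maintains weights on $Z$, initially $\pi(x)$. Let $w_t$ be the probability distribution proportional to the weights at the start of round $t$, extended by zero outside $Z$.

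For a function $V:Z\to[-\infty,\infty)$, let $Q_q(V)$ be the least value $v$ of $V$ with $w_t\{V\le v\}>q$. Then
$$w_t\{V<Q_q(V)\}\le q,\qquad w_t\{V\le\varphi\}\le q\ \Longrightarrow\ Q_q(V)>\varphi.\tag{4.1}$$

We reserve a separate sequence of observations for each pair $(Y,m)$, where $m$ is a power of two. Round $t$ consists of three steps.

**Partitioning.** Define the *credit* of $Y\in T$ by
$$W_t(Y)=\frac BK\sum_{j\le t}w_j(Y).$$
Call $Y$ *active* if $W_t(Y)\ge1$. For an active set, let $m_t(Y)$ be the largest power of two not exceeding $W_t(Y)$, and write $r_Y=r(m_t(Y))$. Its current sequence is that of the pair $(Y,m_t(Y))$. If this sequence has not been used before, *open* it by reading its first $m_t(Y)$ terms.

**Selection.** Repeat the following $B$ times.

1. For each active $Y$, let $\xi(Y)$ be the smallest of the means of the first $j$ terms of its current sequence, where $j$ runs from $m_t(Y)$ to the number of terms read. Define the index $I(Y)=\xi(Y)-4r_Y$.
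2. Let $V(x)$ be the largest index of an active set containing $x$, or $-\infty$ if there is none.
3. Let $\mathcal A$ consist of the maximal sets among the active $Y$ with $I(Y)\ge Q_{1/40}(V)$.
4. Draw $x$ from $w_t$. If it lies in a member of $\mathcal A$, read one more term of that member's current sequence.

Then choose one of the $B$ repetitions uniformly at random and let $\mathcal A_t$ be its family.

**Reweighting.** For each $Y\in\mathcal A_t$ compute a mean $\zeta(Y)$ of $m_t(Y)$ new observations, outside the reserved sequences. Put $G(x)=\zeta(Y)-2r_Y$ for $x\in Y\in\mathcal A_t$, and $G(x)=-\infty$ elsewhere. Double the weights of the points with $G(x)<Q_{1/20}(G)$.

The output consists of $\nu=K^{-1}\sum_tw_t$ and the families $\mathcal A_t$ with sample sizes $m_t$.

**Lemma 4.1** *Under (A1) and (A2), this is a search procedure which satisfies (S1)–(S3) and makes at most $3KB$ observations.*

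**Proof.** The credits of disjoint sets sum to at most $B$, and hence so do the sample sizes in $\mathcal A_t$. The values $m$ of the sequences opened for $Y$ sum to at most $2W_K(Y)$. Since each point lies in at most $d$ sets,
$$\sum_{(Y,m)\text{ opened}}m\le2\sum_{Y\in T}W_K(Y)\le2dB.\tag{4.2}$$
Selection and Reweighting each use at most $B$ observations per round, so the total is at most $3KB$. Property (S3) follows from $|Z|\le2^d\le e^K/100$.

Now assume (3.2). Using the indices of the repetition chosen in round $t$, define three masses with respect to $w_t$:

- $\alpha_t$ is the mass of the sets $Y\in\mathcal C$ which are inactive or have $I(Y)\le\varphi$;
- $\beta_t$ is the mass of the sets $Y\in\mathcal A_t$ which have $I(Y)>\varphi$ and $L(Y)\le\varphi+3r_Y$;
- $\gamma_t$ is the mass of the sets $Y\in\mathcal A_t$ for which $\zeta(Y)$ is inaccurate.

Clearly $\mathbf E\sum_t\gamma_t\le pK$. To estimate the other two, let $S_j$ denote the sum of the first $j$ terms of a reserved sequence for $Y$, minus $jL(Y)$. A sequence is opened before any of its terms is read. The event that it is ever opened is therefore independent of its terms.

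*Estimate of $\alpha_t$.* Call the sequence $(Y,m)$ *spoiled* if $|S_j|/j\ge r(m)$ for some $j\ge m$. By Doob's inequality for the reversed martingale $S_j/j$, this has probability at most $p$.

Let $Y\in\mathcal C$ and $W_t(Y)\ge50a^2u(Y)$. Then $Y$ is active and $5r_Y<L(Y)-\varphi$. Unless its current sequence is spoiled, $I(Y)>L(Y)-5r_Y>\varphi$. So $Y$ contributes to $\alpha_t$ only through small credit or a spoiled sequence.

By the definition of the credit, for every $M>0$,
$$\sum_{t:\,W_t(Y)<M}w_t(Y)\le KM/B.\tag{4.3}$$
Small credits thus contribute at most $50a^2K/C_0=pK$ to $\sum_t\alpha_t$. While $(Y,m)$ is current we have $W_t(Y)<2m$, so by (4.3) a spoiled opened sequence contributes at most $2mK/B$. The values $m$ opened for the disjoint sets of $\mathcal C$ sum to at most $2B$. By independence, the expected contribution of spoiled sequences is at most $4pK$. Hence $\mathbf E\sum_t\alpha_t\le5pK$.

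*Estimate of $\beta_t$.* Call a reading in step 4 *misdirected* if its set has $I(Y)>\varphi$ and $L(Y)\le\varphi+3r_Y$. The point in step 4 is drawn from $w_t$, and the repetition is chosen uniformly. Therefore the expected number of misdirected readings equals $B\,\mathbf E\sum_t\beta_t$.

Fix a sequence $(Y,m)$, and let $\kappa$ be the first $j\ge m$ with $S_j\le jr(m)$. A misdirected reading requires $\xi(Y)>L(Y)+r(m)$, so there are at most $\kappa-m$ of them in this sequence. For $J\ge m$ put $\kappa'=\min(\kappa,J)$. If $\kappa'>m$, then $S_{\kappa'-1}>(\kappa'-1)r(m)$. Doob's $L^2$ inequality for the stopped martingale gives
$$r(m)\,\mathbf E(\kappa'-m)\le\mathbf E\max_{j\le\kappa'}|S_j|\le2\sigma\sqrt{\mathbf E\kappa'} .$$
Since $m\le\mathbf E\kappa'$, we obtain $\mathbf E\kappa'-m\le(2/a)\mathbf E\kappa'$, and so $\mathbf E\kappa'\le2m$. Letting $J\to\infty$ gives $\mathbf E(\kappa-m)\le m$. By independence and (4.2), the expected number of misdirected readings is at most $2dB$. Hence $\mathbf E\sum_t\beta_t\le2d=2pK$.

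*Counting the rounds.* Call round $t$ *unlucky* if $\alpha_t+\beta_t+\gamma_t>1/80$. The expected number of unlucky rounds is at most $640pK$. With probability at least $0.992$ there are at most $K/12$ of them.

Suppose that round $t$ is not unlucky and that $w_t(E)\le1/80$. Then $w_t\{V\le\varphi\}\le w_t(E)+\alpha_t\le1/40$. By (4.1), all members of $\mathcal A_t$ have $I(Y)>\varphi$, and they cover all but $1/40$ of the mass. On a member counted neither in $\beta_t$ nor in $\gamma_t$ we have $G>\varphi$. Hence $w_t\{G\le\varphi\}\le1/20$. By (4.1) again, every point with $G(x)\le\varphi$ has its weight doubled.

If $x\in Z$ is not excluded at level $\varphi$ in such a round, then either $G(x)\le\varphi$, or $x$ lies in a set with inaccurate $\zeta(Y)$. We bound the frequency of these two cases.

By (4.1), the total weight grows by a factor of at most $1.05$ per round. It starts at no more than 1, while the weight of $x$ starts at no less than $2^{-d}$. So the weight of $x$ is doubled at most
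$$d+K\log_21.05\le K/12$$
times.

By (3.1), the probability that some $x$ lies in a set with inaccurate $\zeta(Y)$ in at least $K/12$ rounds is at most $2^d(2p^{1/12})^K<0.001$.

Thus, with probability at least $0.99$, the following holds for all $x\in Z$. Among the rounds with $w_t(E)\le1/80$, at most $K/4$ fail to exclude $x$ at level $\varphi$.

If $Z\cap E=\emptyset$, this is (S2). If $Z=X$ and $\varphi=F^*$, an optimal point is never excluded, by (A1). Then at least $3K/4$ rounds have $w_t(E)>1/80$, and $\nu(E)\ge3/320$. This proves (S1). ∎

**Remark.** The procedure need not enumerate $X$. At most $dB$ sets become active, and the ancestors of an active set are active. Inside a maximal inactive set, $V$ and $G$ are constant and the weights on $Z$ are proportional to $\pi$. It suffices to store the active sets, their children, and the path to the removed point.

### 4.2 Monotone bounds

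For monotone bounds, a useful set on a path can be located by bisection. We combine this with a best-first search.

Every set has a label $\lambda(Y)$, initially $-\infty$. To *label $Y$ with size $m$* means the following. Compute the median $\zeta$ of $2k+1$ means of $m$ new observations of $Y$. If $\zeta-2r(m)>\lambda(Y)$, put $\lambda(Y)=\zeta-2r(m)$ and $m(Y)=m$.

The labelling is *accurate* if $|\zeta-L(Y)|<r(m)$. In that case
$$L(Y)-3r(m)<\zeta-2r(m)<L(Y)-r(m).\tag{4.4}$$

Let $V(x)=\max_{Y\ni x}\lambda(Y)$. The procedure makes $B$ *visits* $s=1,\dots,B$, each with three steps.

**Selection.** Choose $x_s$ minimizing $V$ on $Z$, and put $v_s=V(x_s)$. Let $W(Y)$ be the number of indices $j\le s$ with $x_j\in Y$.

**Partitioning.** If some set containing $x_s$ has never been labelled, label the largest such set with size 1.

**Bisection.** For each $m=1,2,4,\dots,B$, independently with probability $1/m$, do the following. List the labelled sets containing $x_s$ with $W(Y)\ge m$ as $Y_1\supset\dots\supset Y_J$, and skip this $m$ if there are none. Give each position weight 1, and make $10(k+1)$ queries of the following kind.

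1. Choose $j$ such that the positions $i\le j$ and the positions $i\ge j$ each carry at least half of the weight.
2. Compute a mean of $m$ new observations of $Y_j$.
3. If it exceeds $v_s+5r(m)$, halve the weights of all $i\ge j$. Otherwise halve those of all $i\le j$.

Choose one of the queries uniformly at random and label its set with size $m$.

At the end, $\nu$ is the empirical distribution of $x_1,\dots,x_B$. All $K=k+6$ families are equal. They consist of the maximal sets among those with $\lambda(Y)\ge\min_ZV$, with sample sizes $m(Y)$.

If the number of observations is about to exceed $10^4(k+1)^2B$, the procedure is interrupted. It then returns empty families and an arbitrary $\nu$.

**Lemma 4.2** *Under (A1), (A2) and monotonicity, this is a search procedure which satisfies (S1)–(S3).*

**Proof.** We always have $m(Y)\le W(Y)$, so the returned sample sizes sum to at most $B$. There are at most $B+1\le e^K/100$ classes, which is (S3).

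Without interruption, the expected number of observations is at most $14(k+1)^2B$. Interruption therefore has probability below $0.002$, and we analyze the uninterrupted procedure. There are at most $(k+2)B$ labellings. By (3.1), the probability that one of them is inaccurate is at most $(k+2)2^k500^{-2k-1}\le0.004$.

*One bisection.* Suppose that $v_s$ is finite and that some listed set has $L(Y_i)\ge v_s+6r(m)$. Let $i_*$ be the first such position. Call $j$ *suitable* if $j\le i_*$ and $L(Y_j)>v_s+4r(m)$. By monotonicity, an accurate query at an unsuitable position does not change the weight of $i_*$.

Each query multiplies the total weight by at most $3/4$. Also $J\le2^k$, because a visit labels at most one new set. So the weight of $i_*$ is halved at least
$$10(k+1)\log_2(4/3)-k\ge3(k+1)$$
times. It follows that the randomly chosen query is at a suitable position with probability at least $0.3-p\ge1/4$.

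*Counting the visits.* Assume (3.2). We *charge* visit $s$ to $Y\in\mathcal C$ if $x_s\in Y$, $v_s\le\varphi$, and all labellings before this visit were accurate.

If $Y$ is still unlabelled at the start of the visit, then the visit labels a set containing $Y$ for the first time. Fewer than $2|\mathcal P|$ sets of $T$ contain a member of $\mathcal P$. Hence there are fewer than $2|\mathcal P|$ such visits altogether.

Put $M=72a^2u(Y)$. At most $M$ visits charged to $Y$ have $W(Y)<M$.

Consider the remaining visits charged to $Y$, and put $D_s=L(Y)-v_s$. Labels only increase, so $D_s$ does not increase with $s$. By (4.4),
$$L(Y)-\varphi\le D_s<3r(1).$$
Define the *class* of the visit as the least power of two $m$ with $6r(m)\le D_s$. Then $m\ge2$ and
$$6r(m)\le D_s<6\sqrt2\,r(m)<9r(m),\qquad m<M\le W(Y)\le B.\tag{4.5}$$
Thus $Y$ is listed in the bisection for $m$, at a position not before $i_*$. With conditional probability at least $1/(4m)$, this bisection takes place and labels a set $Y'\supset Y$ with $L(Y')>v_s+4r(m)$. Call this a success.

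If that labelling is inaccurate, no later visit is charged. Otherwise $\lambda(Y')>v_s+r(m)$ by (4.4), and every later visit $s'$ to $Y$ has $D_{s'}<D_s-r(m)$. By (4.5), there are at most three successes in class $m$. The expected number of visits of class $m$ is therefore at most $12m$. Summing over powers of two $m<M$ gives at most $24M$.

The expected total number of charged visits is at most
$$2|\mathcal P|+1800a^2\sum_{Y\in\mathcal C}u(Y)\le10^{-4}B .$$
Hence, with probability at least $0.99$, there is no interruption, all labellings are accurate, and fewer than $B/2$ visits are charged. Consider this event.

If $Z=X$ and $\varphi=F^*$, then (4.4) gives $V(x^*)<F^*$ throughout for $x^*\in X^*$. So $v_s\le\varphi$ at every visit, and $\nu(E)>1/2$. This proves (S1).

If $Z\cap E=\emptyset$, an uncharged visit must have $v_s>\varphi$. Then the final value of $\min_ZV$ exceeds $\varphi$. The returned sets cover $Z$, and by (4.4) they satisfy $L(Y)>\lambda(Y)+r(m(Y))>\varphi+r(m(Y))$. This proves (S2). ∎

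## 5 Limits of efficiency

In this section the observations are Gaussian with variance $\sigma^2=1$. An *instance* is a function $L$ satisfying (A1). A *method* is any adaptive, possibly randomized, rule for observing sets of $T$ and returning a point. We write KL for relative entropy.

### 5.1 The cost of confidence

The first estimate follows the standard change of measure argument of [15] and [11].

**Theorem 5.1** *Let $\delta\le1/4$. Suppose that a method returns a non-optimal point with probability at most $\delta$ on every instance. Then, on every instance with a unique optimum and $\max_XF-F^*\le1$,*
$$\mathbf E\tau\ge H\ln\frac1{2.4\delta}.$$
*The statement also holds if all instances are required to be monotone.*

**Proof.** We may assume $\mathbf E\tau<\infty$. Put $\Lambda=\ln(1/(2.4\delta))$, and let $n_Y$ be the number of observations of $Y$.

Fix a point $x$ other than the optimum $x^*$, and a number $\gamma>0$. For all $Y\ni x$, replace $L(Y)$ by $\min(L(Y),F^*-\gamma)$. This gives an instance with optimum $x$, and it preserves monotonicity. The probability of returning $x^*$ changes from at least $1-\delta$ to at most $\delta$. The relative entropy between the two experiments is therefore at least $\Lambda$ (see [15]). Letting $\gamma\to0$, we obtain
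$$\sum_{Y\ni x}y_Y\ge1,\qquad\text{where}\quad y_Y=\frac{\Delta_0(Y)^2\,\mathbf En_Y}{2\Lambda}.$$

Draw $U$ uniformly from $(0,1)$, and select the sets $Y$ with
$$\sum_{Y'\supsetneq Y}y_{Y'}<U\le\sum_{Y'\supseteq Y}y_{Y'} .$$
Together with $\{x^*\}$ they form a partition. A set is selected with probability at most $y_Y$, and then costs $\Delta_0(Y)^{-2}$. Hence $H-1\le\mathbf E\tau/(2\Lambda)$. Since $H\ge2$, the result follows. ∎

On these instances, the method of Theorem 3.1(ii) with $\varepsilon=0$ is therefore optimal up to an absolute constant as soon as $\ln(1/\delta)\ge d+\ln\ln(2H)$.

The iterated logarithm cannot be removed either. For two Gaussian actions with gap $\Delta$ and fixed $\delta<1/2$, every method with error probability at most $\delta$ for all $\Delta\neq0$ has
$$\limsup_{\Delta\to0}\frac{\mathbf E\tau}{\Delta^{-2}\ln\ln\Delta^{-2}}>0 .$$
This is due to Farrell [7]; see also [12, Theorem 1].

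### 5.2 The cost of an unknown partition

**Theorem 5.2** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $X=\{0,1\}^n$ be branched on the coordinates in their natural order.*

(i) *If $h\ge n^4$, every method making at most $cnh$ observations returns a non-optimal point with probability at least $3/5$ on some instance with a unique optimum and $H\le h$.*

(ii) *If $h\ge2^n$, the same holds on a monotone instance for every method making at most $cnh/\ln n$ observations.*

**Proof.** Put $s=\lceil\log_2(n+2)\rceil$. We choose a set $Z\subset X$ and *layers* $0,\dots,\ell$. A layer consists of the sets of one depth which meet $Z$. Layer 0 consists of the singletons of $Z$.

- For (i), let $Z=\{x:x_{s+1}=\dots=x_{n-s}=0\}$ and $\ell=n-2s+1$. Layer $i\ge1$ has depth $n-s+1-i$.
- For (ii), let $Z=X$ and $\ell=\lfloor n/s\rfloor-1$. Layer $i$ has depth $n-is$.

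A set of layer $i$ contains $\mu_i$ points of $Z$. Here $\mu_0=1$, and for $i\ge1$ we have $\mu_i=2^s$ in case (i) and $\mu_i=2^{is}$ in case (ii). Layer $\ell$ has at least $2^s\ge\ell+2$ sets. Define
$$R=\frac{h(\ell+2)}{50|Z|},\qquad q_i=\frac2{i+2},\qquad b_i^2=\frac1{R\mu_i},\qquad g_i^2=\frac{b_i^2}{q_i}.$$
For large $n$ we have $R\ge1$. Since $\mu_iq_i\ge1$, also $b_i\le g_i\le g_0\le1$.

*The instances.* Mark each set of layer $i$ independently with probability $q_i$. Give it the value $L=g_i$ if it is marked and $L=b_i$ otherwise. Any other set meeting $Z$ inherits the value of the smallest layer set containing it, or has value 0 if there is none. Sets disjoint from $Z$ have value 1. Denote the resulting law of the marks and the experiment by $\mathbf P_0$.

For $z\in Z$, define $\mathbf P_z$ in the same way, but with value 0 on the layer sets containing $z$ and on the sets inheriting from them. Then (A1) holds, $F^*=0$, and $z$ is the unique optimum. In case (ii) we have $b_i\ge g_{i+1}$, because $2^sq_{i+1}\ge1$. So these instances are monotone.

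*The value of $H$.* Within the set of layer $\ell$ containing $z$, cover $Z$ by singletons. This costs at most $R\mu_\ell\le R|Z|/(\ell+2)$. Cover the rest of $Z$ by the maximal marked sets. A marked set of layer $i$ costs $R\mu_iq_i$, so their expected cost is at most
$$R|Z|\sum_{i=0}^\ell q_i^2\prod_{j=i+1}^\ell(1-q_j)=R|Z|\sum_{i=0}^\ell q_i^2\frac{(i+1)(i+2)}{(\ell+1)(\ell+2)}\le\frac{4R|Z|}{\ell+2}.$$
These two costs sum to at most $h/10$. In case (i), the maximal sets disjoint from $Z$ add at most $n|Z|\le4n(n+2)^2\le h/10$. Every cover by sets of $T$ contains a partition. Hence $\mathbf E_zH\le h/5$, and
$$\mathbf P_z\{H>h\}\le1/5.\tag{5.1}$$

*Information from one set.* Let the method make at most $N$ observations. For a set $Y$ of layer $i$, let $n_Y$ count the observations of $Y$ and of the sets inheriting from it. We claim that
$$\mathbf E_0\min(1,n_YL(Y)^2)\le15\,b_i^2\,\mathbf E_0n_Y.\tag{5.2}$$
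This is clear for $i=0$. For $i\ge1$, let $\mathbf P'$ and $\mathbf P''$ be $\mathbf P_0$ conditioned on $Y$ being unmarked and marked, respectively. Put $U=\min(1,n_Yg_i^2)$. This variable is determined by the experiment stopped when $n_Y$ reaches $\lceil g_i^{-2}\rceil\le2g_i^{-2}$. For the stopped experiment, with the other marks included,
$$\mathrm{KL}(\mathbf P',\mathbf P'')\le\tfrac12g_i^2\,\mathbf E'\min(n_Y,2g_i^{-2})\le\mathbf E'U .$$
The squared $L^2$ distance between the square roots of two densities is at most their relative entropy. Since $0\le U\le1$, the triangle inequality gives
$$\sqrt{\mathbf E''U}\le\sqrt{\mathbf E'U}+\sqrt{\mathrm{KL}(\mathbf P',\mathbf P'')}\le2\sqrt{\mathbf E'U}.$$
The left side of (5.2) is therefore at most $(b_i^2+4q_ig_i^2)\mathbf E'n_Y=5b_i^2\mathbf E'n_Y$. Since $1-q_i\ge1/3$, we have $\mathbf E'n_Y\le3\mathbf E_0n_Y$, and (5.2) follows.

*Information about $z$.* Let $S_z$ be the sum of $n_YL(Y)^2$ over the layer sets containing $z$, where $L$ always denotes the values used under $\mathbf P_0$. By (5.2),
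$$\frac1{|Z|}\sum_{z\in Z}\mathbf E_0\min(1,S_z)\le\frac{15N}{R|Z|}.\tag{5.3}$$

Fix $z$, and stop the experiment just before an observation which would make $S_z$ exceed $1/100$. The relative entropy between $\mathbf P_0$ and $\mathbf P_z$ for this experiment, with all marks included, is at most $1/200$. Let $\hat x$ be the answer of the method. Pinsker's inequality, applied to the event that the experiment is stopped early or returns $z$, gives
$$\mathbf P_z\{\hat x=z\}\le\mathbf P_0\{\hat x=z\}+\mathbf P_0\{S_z>1/100\}+1/20 .$$
By (5.3), the average of the left side over $z$ is at most
$$\frac1{|Z|}+\frac{1500N}{R|Z|}+\frac1{20}.$$
This does not exceed $1/5$ when $N\le h(\ell+2)/750000$.

Together with (5.1), for uniformly chosen $z$ the event "$H\le h$ and $\hat x\ne z$" has probability at least $3/5$. Some choice of $z$ and of the marks is thus the required instance. It remains to note that $\ell+2\ge n/2$ in case (i) and $\ell+2\ge n/s$ in case (ii). ∎

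We can apply Theorem 5.2(i) to the current solution of any method after $\lfloor cnh\rfloor$ observations. This gives $\mathbf EN_0\ge\frac35cnh$ on some instance with $H\le h$. By Theorem 3.1(i), for $n\ge n_0$ and $h\ge n^4$ the best possible worst-case value of $\mathbf EN_0$ over such instances is therefore of order exactly $nh$.

In the same way, a stopping method with error probability at most $1/4$ has $\mathbf E\tau\ge(\frac35-\frac14)cnh$ on some such instance. Thus none of the three terms in Theorem 3.1(ii) can be omitted.

## 6 Conclusions

For independent unbiased observations with a known variance bound, the cost $H$ of the cheapest partition provides a notion of efficiency of the kind requested in [18]. Almost sure convergence can be achieved with $O(nH)$ expected observations for $n$ binary variables, and this order is optimal in the worst case. Certifying a unique optimum adds $O(H(\ln(1/\delta)+\ln\ln(2H)))$ observations.

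Some questions remain open. For monotone bounds our estimates do not match. Theorem 3.1(iii) gives $H\ln^2H$, while Theorem 5.2(ii) with $h=2^n$ gives the worst-case order $h\ln h/\ln\ln h$ for $H\le h$. Our constants were chosen to simplify the proofs and are far too large for computation. We have also counted all observations equally and kept the branching rule fixed, so unequal observation costs and adaptive choice of the branching variable are not covered.

## References

[1] Aronow, P.M., N. Kallus and P. Lopatto (2026), *A positive resolution of the gap-entropy conjecture*, arXiv:2609.10529.

[2] Chen, P. and X. Chen (2026), *Two-fidelity best-action identification for stochastic minimax tree*, arXiv:2606.01708.

[3] Clarkson, K.L. (1995), *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42, 488-499.

[4] Degenne, R., W.M. Koolen and P. Ménard (2019), *Non-asymptotic pure exploration by solving games*, Advances in Neural Information Processing Systems, 32.

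[5] Dimitrakakis, C. (2009), *Complexity of stochastic branch and bound methods for belief tree search in Bayesian reinforcement learning*, arXiv:0912.5029.

[6] Even-Dar, E., S. Mannor and Y. Mansour (2006), *Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems*, J. Mach. Learn. Res., 7, 1079-1105.

[7] Farrell, R.H. (1964), *Asymptotic behavior of expected sample size in certain one sided tests*, Ann. Math. Statist., 35, 36-72.

[8] Freund, Y. and R.E. Schapire (1997), *A decision-theoretic generalization of on-line learning and an application to boosting*, J. Comput. System Sci., 55, 119-139.

[9] Garivier, A. and E. Kaufmann (2016), *Optimal best arm identification with fixed confidence*, Conference on Learning Theory.

[10] Horstein, M. (1963), *Sequential transmission using noiseless feedback*, IEEE Trans. Inform. Theory, 9, 136-143.

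[11] Huang, R., M.M. Ajallooeian, C. Szepesvári and M. Müller (2017), *Structured best arm identification with fixed confidence*, arXiv:1706.05198.

[12] Jamieson, K., M. Malloy, R. Nowak and S. Bubeck (2014), *lil' UCB: an optimal exploration algorithm for multi-armed bandits*, Conference on Learning Theory.

[13] Karnin, Z. (2016), *Verification based solution for structured MAB problems*, Advances in Neural Information Processing Systems, 29.

[14] Karp, R.M. and R. Kleinberg (2007), *Noisy binary search and its applications*, ACM-SIAM Symposium on Discrete Algorithms.

[15] Kaufmann, E., O. Cappé and A. Garivier (2016), *On the complexity of best-arm identification in multi-armed bandit models*, J. Mach. Learn. Res., 17, 1-42.

[16] Kleywegt, A.J., A. Shapiro and T. Homem-de-Mello (2002), *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12, 479-502.

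[17] Nemirovski, A.S. and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

[18] Norkin, V.I., Yu.M. Ermoliev and A. Ruszczyński (1994), *On optimal allocation of indivisibles under uncertainty*, Working Paper WP-94-21, IIASA, Laxenburg. Journal version: Oper. Res., 46 (1998), 381-395.

[19] Norkin, V.I., G.Ch. Pflug and A. Ruszczyński (1998), *A branch and bound method for stochastic global optimization*, Math. Programming, 83, 425-450.

[20] Xu, W.L. and B.L. Nelson (2013), *Empirical stochastic branch-and-bound for optimization via simulation*, IIE Transactions, 45, 685-698.

[21] Yao, J., J. Zhao and X. Zhou (2026), *Gap entropy and almost instance-wise optimal best-arm identification*, arXiv:2609.13703.

[22] Zhao, R. (2026), *The instance-dependent price of certified Lipschitz optimization*, arXiv:2612.00986.
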